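# Bandits with Multiple Optimal Arms: High-Probability Regret and the Majority Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tail of the regret in $K$-armed bandits with $A$ optimal arms, where the minimax expected regret over $T$ rounds is known to be $\Theta\big(\frac{K-A}{\sqrt{KA}}\sqrt T\big)$. We first show that, for small $\delta$, the best guarantee holding with probability $1-\delta$ is $\Theta\big(\sqrt{\frac{K-A}{A}T\log(1/\delta)}\big)$. We then determine the trade-off between the two criteria, up to universal constants, for every $1\le A\le K-1$. The trade-off has a sharp threshold. For fixed $K$, expected regret $O(\sqrt T)$ is compatible with the sub-Gaussian bound $O(\sqrt{T\log(1/\delta)})$ if and only if a strict majority of the arms are optimal.

## 1 Introduction

A bandit problem becomes easier when many arms are tied for best. Ji et al. (2026a) showed that, with $A$ optimal arms out of $K$, the minimax expected regret is $\frac{K-A}{\sqrt{KA}}\sqrt T$ up to logarithms. Ji et al. (2026b) removed the logarithms. With a single suboptimal arm, the rate is $\sqrt T/K$.

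This gain comes from a gamble. The learner concentrates on a few random arms and is rarely unlucky. Ji et al. (2026a, Appendix D) proved that for $A>K/2$, every near-minimax algorithm has regret $\tilde\Omega(\sqrt T)$ with probability $\Omega((K-A)/K)$ on some instance. That result concerns one confidence level and one level of expected regret, and leaves open the following question.

> *How small can the regret be with probability $1-\delta$, and what does this cost in expectation?*

We answer it up to universal constants. Write
$$D=K-A,\quad G=2A-K,\quad p=A/K,\quad q=D/K,\quad \ell=\log(1/\delta).$$
Allow an expected regret of order $q\sqrt{LT}$, where $L\ge K/A$ is an integer. The smallest $L$ gives the minimax rate. For $\delta\le(q/8)^2$ and $T\ge K\ell$, the best bound holding with probability $1-\delta$ is then of order
$$\Psi=\min\{T,\sqrt{vT\ell}\},\qquad
v=\begin{cases}\dfrac1p+\dfrac{\ell}{p^2L},&A\le K/2,\\[2mm]
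1+\min\Big\{\dfrac\ell L,\ \dfrac{K\theta}L+\dfrac KG\Big\},&K/2<A<2K/3,\\[2mm]
q+\dfrac bL,&A\ge2K/3,\end{cases}\tag{1}$$
where
$$\theta=\log\frac{eK}{G},\qquad b=\min\Big\{D,\ \frac{\ell}{\log(e+\xi)}\Big\},\qquad \xi=\frac{\ell}{q(L+\ell)}.$$
The last two cases agree up to constants at $A=2K/3$, so the only real threshold is $K/2$. Our contributions are as follows.

- With no constraint on the mean, the minimax high-probability regret is $\Theta(\sqrt{DT\ell/A})$. For $A=K-1$ this is $\sqrt{T\ell/K}$, so a learner can avoid the $\sqrt T$ tail above by paying in expectation.
- We prove matching upper and lower bounds for (1). For $A=K-1$, an algorithm that is optimal for either criterion loses a factor $\Omega(\sqrt K)$ in the other.
- A strict majority of optimal arms breaks the exponential-tail barrier of ordinary bandits. For $A\ge2K/3$, one algorithm is minimax in expectation and has, among such algorithms, the optimal tail at all the above confidence levels simultaneously.

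**Notation.** The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants. We write $x_+=\max\{x,0\}$, and $N_S$ for the number of pulls of arms in $S$.

## 2 Related Work

**Bandits with Multiple Optimal Arms.** Zhu and Nowak (2020) and de Heide et al. (2021) exploited many optimal arms by sub-sampling. Ji et al. (2026a,b) settled the expected regret for all $A$. We build on the idea of Ji et al. (2026a) of examining an algorithm on an all-equal instance and transferring the conclusions multiplicatively. Their Appendix D is the only earlier tail result we know of that is specific to $A>K/2$.

**Regret Tails.** In ordinary bandits, expected regret $O(\sqrt{KT})$ forces a $(1-\delta)$-quantile of order $\min\{T,\ell\sqrt{KT}\}$ (Gerchinovitz and Lattimore, 2016; Lattimore and Szepesvári, 2020, Chapter 17). Fan and Glynn (2021) showed that instance-optimal algorithms have heavy tails. Simchi-Levi et al. (2023) found the optimal dependence on $T$ in the trade-off between mean and tail. Our results for $A\le K/2$ extend this picture by familiar methods. The main novelty is the range $A>K/2$.

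## 3 Problem Setup

Arm $a$ gives i.i.d. rewards with mean $r(a)\in[0,1]$ and $1$-sub-Gaussian noise, independently of the other arms. Let $r^*=\max_ar(a)$ and $\Delta_a=r^*-r(a)$. A learner that pulls $a_1,\dots,a_T$ has (pseudo-)regret $R=\sum_t\Delta_{a_t}$. Let $\Xi_{K,A}$ be the class of instances with exactly $A$ optimal arms, where $1\le A\le K-1$. For a possibly randomized algorithm, define
$$\mathcal E=\sup_{\nu\in\Xi_{K,A}}\mathbb E_\nu R,\qquad Q_\delta=\inf\Big\{x\ge0:\sup_{\nu\in\Xi_{K,A}}\mathbb P_\nu(R>x)\le\delta\Big\}.$$
Playing one random arm throughout gives $Q_\delta=0$ for $\delta\ge q$, so the question concerns $\delta<q$. We assume $T\ge K$ and $\ell\ge1$ throughout. All lower bounds use standard Gaussian noise.

## 4 Algorithms and Upper Bounds

Let $c_0\ge1$ be the constant in Lemma C.1, and set $\lambda=\sqrt{20c_0}$.

The first algorithm is a variant of Unbalanced MOSS (Lattimore, 2015). It runs on independent copies of arms, as in de Heide et al. (2021).

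**Algorithm 1** (integer parameter $1\le L\le T$). Put $\rho=\sqrt{LT}$. Draw $\lfloor\rho\rfloor$ arms uniformly with replacement and treat them as separate copies. Let $h_i=\rho/\max\{i,L\}$. After $s$ pulls with empirical mean $\hat r_i(s)$, copy $i$ has index
$$\hat r_i(s)+\lambda\sqrt{h_i}\,s^{-3/4}-1/h_i,$$
which is $+\infty$ for $s=0$. Always pull a copy of largest index.

**Theorem 4.1.** For every $A$, Algorithm 1 satisfies
$$\mathcal E\lesssim\sqrt{LT}+\frac1p\sqrt{T/L},\qquad Q_\delta\lesssim\sqrt{LT}+\frac\ell p\sqrt{T/L}.$$

The second algorithm passes estimates of $r^*$ from stage to stage. It insists that many distinct arms complete each stage.

**Algorithm 2** (integer parameter $1\le L\le\lceil K/2\rceil$). Let $J\ge0$ be the least integer with $4^JL\ge T$. For integers $k,u\ge0$, put
$$L_k=2^kL,\quad m_k=4^{J-k},\quad n_k=\min\{L_k,\lceil K/2\rceil\},\quad V_k(u)=2L_k+u,\quad P_k(u)=\min\{K,V_k(u)\},$$
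$$h_k(u)=\lambda\sqrt{\frac{V_k(u)}{P_k(u)}},\qquad w_k(u)=\lambda\sqrt{\frac{V_k(u)}{n_km_k}},\qquad z_k(u)=\max\big(\{0\}\cup\{\hat r_i-w_i(u):k<i\le J\}\big).$$
Run the following stages for $k=J,J-1,\dots,0$, stopping after $T$ pulls.

1. Order the arms uniformly at random. Reset the counts $N_a$, the reward sums $S_a$ and a counter $u$ to zero. The *pool* consists of the first $P_k(u)$ arms. An arm is *finished* when $N_a=m_k$.
2. While fewer than $n_k$ arms are finished, pull the first unfinished arm in the pool that satisfies
$$S_a\ge N_az_k(u)-h_k(u)(m_kN_a)^{1/4}.\tag{2}$$
If there is no such arm, increase $u$ by one instead.
3. Let $\hat r_k$ be the average of the $\lceil n_k/10\rceil$ largest empirical means of finished arms.

Stage $0$ alone has at least $Lm_0\ge T$ pulls, so the horizon is reached.

**Theorem 4.2.** For $A\ge2K/3$, Algorithm 2 satisfies $\mathcal E\lesssim q\sqrt{LT}$. Simultaneously for all $\delta\le1/e$,
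$$Q_\delta\lesssim q\sqrt{LT}+\sqrt{(q+b/L)T\ell}.$$

The third algorithm handles a narrow majority. Put $v'=K\theta/L+K/G$ and $x=\sqrt{v'T\ell}$.

**Algorithm 3** (parameters $L,\delta$). Let $I_k=4^k\lceil K\theta\rceil$, and let $J\ge0$ be least with $I_J\ge T/v'$. Start with $z=0$ and stop after $T$ pulls. For $I=I_0,\dots,I_J$, run the following stage.

1. Put $g=\sqrt{K\theta/I}$ and $H=h=\theta/g$. Reset $N_a$ and $S_a$. The *deficit* of arm $a$ is $N_a(z-5g)-S_a$.
2. In each *sweep*, raise $H$ as little as necessary for at least $K/2$ arms to have deficit at most $H$. Pull each such arm once. If sweep $t$ pulls $n_t$ arms, end the stage once $\sum_t(n_t-D)\ge I$.
3. Every set of $A$ arms has now received at least $I$ pulls. For each such set, average its first $I$ rewards in this stage. Replace $z$ by the largest average.

Then run Algorithm 1 with parameter $L$. If the sum of $z-\text{reward}$ over this run exceeds $12x$, switch permanently to a fresh run with parameter $\lceil\ell\rceil$.

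**Theorem 4.3.** If $K/2<A<2K/3$ and $Lv'\le\ell\le T/v'$, then Algorithm 3 satisfies $\mathcal E\lesssim\sqrt{LT}$ and $Q_\delta\lesssim\sqrt{v'T\ell}$.

**Corollary 4.4.** Let $T\ge K\ell$. For every integer $L\ge K/A$, some algorithm has $\mathcal E\lesssim q\sqrt{LT}$ and $Q_\delta\lesssim\Psi$. In particular, $Q_\delta\lesssim\sqrt{DT\ell/A}$ is achievable.

*Proof.* For $A\ge2K/3$, use Algorithm 2 with parameter $\min\{L,\lceil K/2\rceil,\lceil\ell/q\rceil\}$, noting that $b\le\min\{D,\ell\}$. Otherwise, use Algorithm 3 when Theorem 4.3 applies, and Algorithm 1 with parameter $\min\{L,\lceil\ell/p\rceil\}$ when it does not. The bound $R\le T$ always holds. The last claim follows by taking $L$ large. ∎

### 4.1 Proof Overview of Theorem 4.2

The stages use geometrically fewer arms for geometrically more pulls, a schedule used by Hadiji (2019) and Zhu and Nowak (2020). The cap $m_k$ limits the damage from any one arm.

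The counter $u$ stands in for the unknown $\ell$. Raising it enlarges the pool and widens all earlier confidence intervals, in the spirit of Lepski's method. With probability $1-\delta$, it stays $O(\ell)$.

Even when the final stages see only suboptimal arms, an earlier stage with about $b$ finished arms contains optimal ones. That stage estimates $r^*$ to within $O(\sqrt{b\ell/(LT)})$. Multiplying by $T$ gives the term $\sqrt{bT\ell/L}$. Full proofs are in Appendix A.

## 5 Lower Bounds

We first place no constraint on the mean.

**Theorem 5.1.** If $\delta\le q/8$ and $T\ge K\ell$, every algorithm has $Q_\delta\gtrsim\sqrt{DT\ell/A}$.

The next theorem shows that (1) cannot be improved.

**Theorem 5.2.** Let $\delta\le(q/8)^2$ and $T\ge K\ell$, and let $L\ge K/A$ be an integer. Every algorithm with $\mathcal E\le q\sqrt{LT}$ has $Q_\delta\gtrsim\Psi$.

Both theorems allow the algorithm to know $\delta$. Changing $L$ by a constant factor changes $\Psi$ by at most a constant factor, so they match Corollary 4.4.

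### 5.1 Proof Overview of Theorem 5.2

We modify a reference instance in one of two ways. Lowering arms that receive $M$ pulls produces regret $\sqrt{\ell M}$. Raising $A$ arms that receive only $M$ pulls produces regret $T\sqrt{\ell/M}$. In either case, the pull pattern need only have probability $\delta^{2/3}$.

A small mean forces concentration. For each $j$ there is an instance on which all but $O(LT/j)$ pulls go to $j$ arms with constant probability. A random set of $D/2$ arms contains about $b$ of the most played arms with probability at least $\delta^{2/3}$. We lower that set when $b\lesssim L$, and otherwise raise the remaining optimal arms.

For a narrow majority, we choose a gap at which the learner confuses more than $G$ optimal arms with suboptimal ones. This leaves $A$ lightly played arms and produces the factor $\theta$. Full proofs are in Appendix B.

## 6 Impossibility of Simultaneous Optimality

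Taking $L\asymp K/A$ in (1) gives the following.

**Corollary 6.1.** Let $\delta\le(q/8)^2$ and $T\ge K\ell$. Among algorithms within a sufficiently large constant factor of the minimax expected regret, the best $Q_\delta$ has the following order, truncated at $T$.

| Regime | Best $Q_\delta$ |
|---|---|
| $A\le K/2$ | $\ell\sqrt{KT/A}$ |
| $K/2<A<2K/3$ | $\sqrt T\min\{\ell,\sqrt{K\theta\ell}\}$ |
| $A\ge2K/3$ | $\sqrt T\min\{\ell/\sqrt{\log(1/q)},\sqrt{D\ell}\}$ |

Thus two optimal arms out of three permit a sub-Gaussian tail, while two out of four do not. For $A=K-1\ge2$ and $L\le K$, the frontier is the hyperbola $\mathcal E\,Q_\delta\asymp T\sqrt\ell/K$.

## 7 Conclusion

We determined the minimax high-probability regret with $A$ optimal arms, and its price in expectation, for every $A$. Our trade-off lower bound does not cover $(q/8)^2<\delta<q$ or $T<K\ell$. Algorithm 3 uses $\delta$ and, as written, maximizes over exponentially many sets. We leave an efficient, $\delta$-free version open.

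## A Proofs of Theorems in Section 4

Let $\phi(y)=\min\{y,y^{-1/3}\}\le1$, with $\phi(0)=0$. Summing two geometric series gives
$$\sum_{k\in\mathbb Z}\phi(2^ky)\le C\quad\text{for all }y\ge0.\tag{3}$$
We write $W_s$ for the sum of the first $s$ noise terms of the arm or copy under discussion.

### A.1 Proof of Theorem 4.1

Call a copy with parameter $h$ *steady* if $W_s\ge-\lambda(\sqrt h\,s^{1/4}+s/h)$ for all $s$. This has probability at least $1/2$, by Lemma C.1(a) for $s\le h^2$ and Lemma C.1(b) for $s>h^2$.

Let $i^*$ be the first steady optimal copy, or $\lfloor\rho\rfloor+1$ if there is none. Then $\mathbb P(i^*>j)\le e^{-pj/2}$ for every integer $j\ge0$. Put $w=(\lambda+1)\max\{i^*,L\}/\rho$. Either $w\ge1$, or the index of $i^*$ always stays at least $r^*-w$.

Let $\tau_i$ be the first $s\ge1$ at which the index of copy $i$ is below $r^*-\Delta_i/2$. A copy with $\Delta_i>2w$ is pulled at most $\tau_i$ times, so
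$$R\le2wT+\sum_i\Delta_i\tau_i.$$

Fix a copy and its arm. Put $y=h\Delta$, $g=\Delta/2+1/h$ and $s_0=h^2(1+y)^{-4/3}$. Since $h\ge1$ and $\Delta\le1$, we have $s_0\ge1/3$. For $s\ge(4\lambda)^{4/3}s_0$, the term $\lambda\sqrt h\,s^{-3/4}$ is at most $g/2$. Hence
$$\mathbb P(\tau>s)\le e^{-sg^2/8}\le e^{-s/(32s_0)}.$$
Thus $\mathbb Ee^{c\tau/s_0}\le e$ for a small universal $c$. As $\Delta s_0\le h\phi(y)\le h_1$, Jensen's inequality gives $\mathbb Ee^{c\Delta\tau/h_1}\le1+2h\phi(y)/h_1$.

Group the copies into the blocks $i\le L$ and $2^kL<i\le2^{k+1}L$. By (3), $\sum_ih_i\phi(h_i\Delta)\lesssim\rho$ for every fixed $\Delta$. The copies are independent and their gaps have a common law, so
$$\mathbb E\exp\Big(c\sum_i\Delta_i\tau_i/h_1\Big)\le e^{C\rho/h_1}.$$
With probability $1-\delta$ we therefore have $\sum_i\Delta_i\tau_i\lesssim\rho+h_1\ell$ and $i^*\lesssim\ell/p$. Since $h_1=T/\rho=\sqrt{T/L}$, this proves the quantile bound. Integrating the tail gives the bound on $\mathcal E$. ∎

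### A.2 Proof of Theorem 4.2

Draw all orderings and rewards in advance. Let the run continue to the end of stage $0$, but count regret only up to round $T$. We use the following notation.

- $R_k$ is the regret in stage $k$.
- $\zeta_{k,a}$ is the variable of Lemma C.1 for arm $a$ in stage $k$, with $m=m_k$.
- $B_k(u)$ is the number of suboptimal arms in the pool.
- $\bar\phi_k=K^{-1}\sum_a\phi(\sqrt{m_k}\Delta_a)$, so that $\sum_k\bar\phi_k\lesssim q$ by (3).

Call $k$ *saturated* if $L_k\ge K/2$. Note that $L_k\sqrt{m_k}\asymp\sqrt{LT}$ for all $k$.

**Step 1: the counter.** Call $u$ *safe* if, for every $k\le J$, the pool at counter $u$ satisfies
$$\sum_{a\in\text{pool}}\zeta_{k,a}^2\le2c_0V_k(u),\qquad B_k(u)\le\tfrac25P_k(u).$$
Each condition fails with probability at most $e^{-cV_k(u)}$, by Lemmas C.1 and C.2. Here we use $q\le1/3$, which also makes the second condition automatic when $P_k(u)=K$. Summing over $k$ gives
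$$\mathbb P(u\text{ is not safe})\le Ce^{-cu}.\tag{4}$$
This also holds conditionally on a given suboptimal arm occupying a given position in one ordering. Indeed, that arm adds at most one to the count, and the other arms have suboptimal fraction at most $q$.

Fix a safe $u$, and evaluate $V_k,P_k,B_k,h_k,w_k,z_k$ at $u$. We claim that in every stage the counter stays at most $u$ and $\hat r_k\le r^*+w_k$.

Suppose this holds for all earlier stages, so that $z_k\le r^*$. At most $2c_0V_k/h_k^2=P_k/10$ pool arms have $\zeta_{k,a}>h_k$. Hence at least $\lceil P_k/2\rceil\ge n_k$ optimal pool arms satisfy (2) at counter $u$, whatever their counts. One of them is unfinished until the stage ends, so the counter cannot pass $u$.

All finished arms therefore lie in this pool. By Cauchy–Schwarz, the empirical means of any $\lceil n_k/10\rceil$ of them have average absolute error at most
$$\sqrt{20c_0V_k/(n_km_k)}=w_k.\tag{5}$$
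This proves the claim.

**Step 2: the threshold.** Call $i$ *reliable* if $i>J$ or $B_i\le\frac9{10}n_i$. By safety, $i$ is reliable whenever it is saturated or $L_i\ge4u$. For reliable $i>k$,
$$0\le\varepsilon_k:=r^*-z_k\le2w_i.\tag{6}$$
For $i\le J$, at least $\lceil n_i/10\rceil$ finished arms are optimal, so (5) gives $\hat r_i\ge r^*-w_i$. For $i>J$, we have $w_i\ge1$ and $z_k\ge0$.

**Step 3: one arm.** Suppose an arm with gap $\Delta$ has received $N\ge1$ pulls in stage $k$. Condition (2) weakens as the counter grows. Applying it just before the last pull gives
$$N\Delta\le N\varepsilon_k+(1+h_k+\zeta)(m_kN)^{1/4}.\tag{7}$$
Since $N\le m_k$, the right side is at most $\Lambda(m_kN)^{1/4}$, where $\Lambda=1+h_k+\zeta+\sqrt{m_k}\varepsilon_k$. Solving for $N$, and also using $N\le m_k$, yields
$$N\Delta\le\sqrt{m_k}\,\Lambda^{4/3}\phi(\sqrt{m_k}\Delta).\tag{8}$$

**Step 4: the expectation.** Take $u=U$, the least safe value. Apply (6) with the least $i>k$ such that $L_i\ge4U$. Then $2^{i-k}\le8(1+U)$ and $V_i\le3L_i$, so
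$$\Lambda\lesssim(1+U)^{3/2}\sqrt{L_k/n_k}+\zeta.$$
The arm in position $j$ is pulled only if $U\ge j-2L_k$. Given that this is a specified suboptimal arm, (4) and Cauchy–Schwarz give
$$\mathbb E\big[((1+U)^2+\zeta^2)\mathbf 1\{U\ge j-2L_k\}\big]\le Ce^{-c(j-2L_k)_+}.$$
These bounds sum to $O(n_k)$ over $j\le K$. By (8),
$$\mathbb ER_k\lesssim\sqrt{m_k}(L_k/n_k)^{2/3}n_k\bar\phi_k\lesssim\sqrt{LT}\,\bar\phi_k.$$
Summing over $k$ gives $\mathcal E\lesssim q\sqrt{LT}$.

**Step 5: a good event.** Now take $u=\lceil C_1\ell\rceil$ and $\ell_k=\ell+k+3$, so that $\sum_ke^{-\ell_k}\le\delta/5$. For a large constant $C_1$ and a sufficiently larger $C_2$, the following hold with probability $1-\delta$ for all $k\le J$.

- (E1) $u$ is safe.
- (E2) The suboptimal pool arms satisfy $\sum\zeta_{k,a}^2\le c_0(B_k+\ell_k)$.
- (E3) $\sum_{a\in\text{pool}}\phi(\sqrt{m_k}\Delta_a)(1+\zeta_{k,a}^2)\lesssim P_k\bar\phi_k+\ell_k$.
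- (E4) $B_k\lesssim qn_k+(k+1)^2b$.
- (E5) Every $i$ with $L_i\ge C_2b$ is reliable.

We allow failure probability $\delta/5$ for each. (E1) follows from (4), and (E2) from Lemma C.1.

For (E3), Jensen's inequality gives $\mathbb Ee^{\phi(1+\zeta^2)/c_0}\le e^{2\phi}$ for any number $\phi\in[0,1]$. By Lemma C.2, the exponential moment of the whole sum, divided by $c_0$, is at most $e^{CP_k\bar\phi_k}$. Markov's inequality finishes the argument.

(E4) is immediate from $B_k\le D$ if $b=D$ or $k$ is saturated. Otherwise put $\eta=\log(e+2^{-k}\xi)$, so that $\eta\ge\log(e+\xi)/(k+1)$. A Chernoff bound gives $B_k\le(qP_ke^\eta+\ell_k)/\eta$ with probability $1-e^{-\ell_k}$. Since $qP_k2^{-k}\xi\lesssim\ell$, this is at most $eqP_k+C(k+1)^2b$. Finally, $qP_k\lesssim qn_k+q\ell$ and $q\ell\lesssim b$.

For (E5), Step 2 leaves only unsaturated $i\le J$ with $C_2b\le L_i<4u$. If $b=D$, then $B_i\le L_i/2$. Otherwise put $\kappa=\log(e+1/q)$, so that $b\ge\ell/\kappa$. The two bounds on $L_i$ then imply
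$$\kappa\ge C_2/(8C_1),\qquad P_i\le(2+\kappa)L_i.$$
In particular, $q$ is as small as we wish once $C_2$ is large. A Chernoff bound gives
$$\mathbb P(B_i\ge L_i/2)\le\big(2eq(2+\kappa)\big)^{L_i/2}\le e^{-\kappa L_i/4}.$$
These probabilities sum to at most $2e^{-C_2\ell/4}\le\delta/5$.

**Step 6: the quantile.** Work on the good event. Put $X=\sqrt{(q+b/L)T\ell}$ and $X_k=(k+1)^22^{-k/2}X$, so that $\sum_kX_k\lesssim X$. Let $i^*\ge1$ be least with $L_{i^*}\ge\min\{C_2b,K/2\}$. Every $i\ge i^*$ is reliable.

If $i^*\ge2$, then $L_{i^*}\lesssim b\le\ell$ and $n_{i^*}\ge L_{i^*}/2$, so $w_{i^*}\lesssim\sqrt{b\ell/(LT)}$. There are only $T$ pulls. By (6), the terms $N\varepsilon_k$ in (7) from all stages $k\le i^*-2$ therefore total $O(X)$. Let $R_k'$ be $R_k$ with these terms subtracted.

Put $\Gamma_k=\sqrt{(L_k+\ell)/\max\{n_k,b\}}\ge1$. Since $P_k\ge\max\{n_k,b\}$, we have $h_k\lesssim\Gamma_k$. For $k\ge i^*-1$, stage $k+1$ is reliable and $n_k\ge b/2$, so also $\sqrt{m_k}\varepsilon_k\lesssim\Gamma_k$. By (7), (E2) and (E4), every stage satisfies
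$$R_k'\lesssim\sqrt{m_k}\big(B_k\Gamma_k+\sqrt{B_k\ell_k}\big)\lesssim q\sqrt{LT}\sqrt{n_k/L_k}+X_k.\tag{9}$$
The last step uses $qn_k\Gamma_k\le q\sqrt{n_kL_k}+q\sqrt{L_k\ell}$ and $b\Gamma_k\le2^{k/2}b+\sqrt{b\ell}$.

It remains to sum over three kinds of stages.

- Over saturated stages, the first term of (9) sums geometrically to $O(q\sqrt{LT})$.
- For unsaturated stages with $qL_k<4u$, that term is $O(X_k)$.
- For unsaturated stages with $qL_k\ge4u$, stage $k+1$ is reliable and $\Lambda\lesssim1+\zeta$. Then (8) and (E3) give $R_k\lesssim\sqrt{m_k}(L_k\bar\phi_k+\ell_k)\lesssim\sqrt{LT}\,\bar\phi_k+X_k$.

The total is $O(q\sqrt{LT}+X)$. ∎

### A.3 Proof of Theorem 4.3

The assumptions give $K\theta\le\ell\le T/v'$, $L\le\ell$ and $I_J\le4T/v'$. We analyze the stages as if they all run to completion.

**The estimate.** For a fixed set of $A$ arms, the noise in its first $I$ rewards is a sum of $I$ sub-Gaussian martingale differences. The corresponding means are at most $r^*$, with equality for the optimal set. By a union bound, the output of a stage satisfies
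$$\mathbb P\big(|z-r^*|>\sqrt{2(K+t)/I}\big)\le e^{-t}.\tag{10}$$

Now fix a stage, and let $\eta=|z-r^*|$ be the error of its input. Then $\mathbb P(\eta>\sqrt{8(K\theta+t)/I})\le e^{-t}$, by (10) or, in the first stage, by $\eta\le1$. Consequently,
$$\mathbb E\eta\lesssim g,\qquad\mathbb E[(\eta+6g)\mathbf 1\{\eta>4g\}]\lesssim gG/K.\tag{11}$$

**One stage.** Each sweep has $n_t-D\ge G/2$, so there are at most $M=\lceil2I/G\rceil\le3I/G$ sweeps. Let $Y_a=\max_{0\le s\le M}(|W_s|-gs)$ for arm $a$. These variables are independent of $\eta$. Lemma C.1(b) and $gh=\theta$ give
$$\mathbb EY_a\le h,\qquad\mathbb P(Y_a>h)\le G/K,\qquad\mathbb E(Y_a-h)_+\le hG/K.\tag{12}$$

Let $H$ be the final level and $N^{\rm sub}$ the number of suboptimal pulls. Looking just before each arm's last pull bounds the stage regret by
$$K(1+H)+\sum_aY_a+N^{\rm sub}(\eta+6g).\tag{13}$$
An optimal arm always has deficit at most $M(\eta-4g)_++Y_a$. Hence
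$$H\le h+M(\eta-4g)_++Y^*,$$
where $Y^*$ is the $\lceil K/2\rceil$-th smallest $Y_a$ among optimal arms. At least $G/2$ arms have $Y_a\ge Y^*$, so $(Y^*-h)_+\le\frac2G\sum_a(Y_a-h)_+$. Using (11), (12) and $Ig=Kh$, we get $\mathbb EH\lesssim h$.

Let $F$ count the optimal arms whose deficit ever exceeds $h$. Then
$$F\le\#\{a:Y_a>h\}+K\mathbf 1\{\eta>4g\}.$$
A sweep pulls at most $n_t-(A-F)\le n_t-D+F$ suboptimal arms, so $N^{\rm sub}\le2I+MF$. By (11) and (12), $\mathbb E[N^{\rm sub}(\eta+6g)]\lesssim Ig$. Since $h\ge1$, (13) has mean $O(\sqrt{K\theta I})$. The sum over stages is $O(\sqrt{K\theta T/v'})=O(\sqrt{LT})$.

For the tail, take $t\ge K\theta$. With probability $1-2e^{-t}$, we have $\eta+6g\lesssim\sqrt{t/I}$ and, by Lemma C.1(a), $\sum_aY_a^2\lesssim Mt$. Then $Y^*$ and $H$ are $O(\sqrt{It}/G)$. Since $N^{\rm sub}\le KM$, (13) is $O((K/G)\sqrt{It})$. Take $t=\ell+3+J-k$ in stage $k$. With probability $1-\delta/4$, the stages cost $O((K/G)\sqrt{T\ell/v'})=O(x)$ in total.

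**The final runs.** By (10) and the maximal inequality, with probability $1-\delta/4$ both $T|z-r^*|$ and all subsequent partial noise sums are at most $4x$ in absolute value. On this event, the monitored sum and the regret of the first run differ by at most $8x$. The first run thus costs at most $20x+1$, and a switch requires it to cost at least $4x$.

By Theorem 4.1, the second run costs $O(\sqrt{T\ell})=O(x)$, both in expectation and with probability $1-\delta/4$. This proves the quantile bound.

The first run has mean regret $O(\sqrt{LT})$. By Markov's inequality, a switch has probability at most $\delta+C\sqrt{LT}/x$. The second run therefore adds $O(\sqrt{LT})$ to the mean. ∎

## B Proofs of Theorems in Section 5

### B.1 Change of Measure

The first lemma is the standard Hölder change of measure.

**Lemma B.1.** Let two Gaussian instances, with trajectory laws $\mathbb P$ and $\mathbb P'$, have means that agree outside $S$ and differ by at most $\Delta$ on $S$. If an event $E$ is contained in $\{N_S\le M\}$ or equals $\{N_S>M\}$, then
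$$\sqrt{\log(1/\mathbb P'(E))}\le\sqrt{\log(1/\mathbb P(E))}+\Delta\sqrt{M/2}.$$

*Proof.* Let $Z$ be the likelihood ratio, of $\mathbb P$ to $\mathbb P'$, of the first $\min\{N_S,\lfloor M\rfloor\}$ rewards from $S$. Then $\mathbb P(E)=\mathbb E'[Z\mathbf 1_E]$, taking complements in the second case. With $y=\Delta\sqrt{M/2}$, the Gaussian exponential martingale gives $\mathbb E'Z^\alpha\le e^{\alpha(\alpha-1)y^2}$ for $\alpha>1$. Hölder's inequality yields
$$\mathbb P(E)\le\mathbb P'(E)^{1-1/\alpha}e^{(\alpha-1)y^2}.$$
If $a=\sqrt{\log(1/\mathbb P'(E))}>y>0$, take $\alpha=a/y$ to get $\mathbb P(E)\le e^{-(a-y)^2}$. The other cases are immediate. ∎

**Lemma B.2.** Consider a Gaussian instance with $r^*=1/2$.

(a) Let $S$ consist of all but $A$ of its optimal arms. If $M\ge\ell/16$ and $\mathbb P(N_S>M)\ge\delta^{2/3}$, then $Q_\delta\ge\sqrt{\ell M}/8$.

(b) Let $U$ consist of $A$ arms with gaps at most $\Delta$, where $0<\Delta\le1/2$. If $\Delta^2M\le\ell/64$ and $\mathbb P(N_U\le M)\ge\delta^{2/3}$, then $Q_\delta\ge\Delta(T-M)$.

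*Proof.* In (a), lower the means on $S$ by $\sqrt{\ell/M}/8$. In (b), raise the means on $U$ to $1/2+\Delta$. Both new instances lie in $\Xi_{K,A}$. By Lemma B.1 and $\sqrt{2/3}+\sqrt2/8<1$, the stated event has probability greater than $\delta$ in the new instance. On that event, the regret is at least the claimed amount. ∎

The next lemma shows that a small mean forces behavior resembling sub-sampling. Its differential inequality is the Cauchy–Schwarz step of the sequential Cramér–Rao bound (Wolfowitz, 1947).

**Lemma B.3.** Suppose $\mathcal E\le q\sqrt{LT}$, and let $1\le n\le7\sqrt{LT}$ be an integer. There is a Gaussian instance with $r^*=1/2$ and $d=\lfloor D/2\rfloor$ suboptimal arms with the following property. With probability at least $1/2$, all but $220LT/n$ pulls go to at most $n$ optimal arms.

*Proof.* Put $m=\lceil196LT/n^2\rceil\ge4$. Let $\nu_B$ have mean $1/2-m^{-1/2}$ on $B$ and $1/2$ elsewhere. For $|B|\le D$, it is a limit of Gaussian instances in $\Xi_{K,A}$, so $\mathbb E_BN_B\le\sqrt m\,\mathcal E$.

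Let $X=\min\{N_a,m\}$, and view $f=\mathbb EX$ as a function of $r(a)$. Then $f'=\mathbb E[XW]$, where $W$ is the centered sum of the first $X$ rewards of $a$. Since $\mathbb EW^2=f$ and $\mathbb EX^2\le mf$, we get $|f'|\le\sqrt m\,f$. Hence, for $a\notin B$,
$$\mathbb E_B\min\{N_a,m\}\le e\,\mathbb E_{B\cup\{a\}}N_a.$$
Averaging over sets of size $d$, and using $D/2\le d+1\le D$, gives a set $B$ with
$$\mathbb E_B\Big[N_B+\sum_{a\notin B}\min\{N_a,m\}\Big]\le\Big(1+e\frac{K-d}{d+1}\Big)\sqrt m\,\mathcal E\le7\sqrt{mLT}.$$
With probability at least $1/2$, the bracket is at most $14\sqrt{mLT}\le\min\{nm,220LT/n\}$. The optimal arms with $N_a\ge m$ then form the required set. ∎

### B.2 Proof of Theorem 5.1

On the instance with all means $1/2$, choose $S$ with $|S|=D$ and $\mathbb EN_S\ge qT$. Let $x>Q_\delta$ and $M\ge2x$. After lowering $S$ by $x/M$, the event $\{N_S>M\}$ has probability at most $\delta$. By Lemma B.1, on the original instance,
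$$\mathbb P(N_S>M)\le\exp\big(-(\sqrt\ell-x/\sqrt{2M})_+^2\big).$$
This is at most $e^{-\ell/4}$ for $M\ge2x^2/\ell$, and at most $e\delta$ for $M\ge2x^2\ell$. Integrating over $M\in[0,T]$ gives
$$qT\le2x+2x^2/\ell+2x^2\ell e^{-\ell/4}+e\delta T\le2x+20x^2/\ell+qT/2.$$
Since $qT\ge\ell$, we conclude that $x\gtrsim\sqrt{qT\ell}$. This proves the theorem for $A\ge2K/3$.

For $A<2K/3$, take $A$ arms with mean $1/2$ and the others with mean $1/2-\Delta$. Let $U$ be the $A$ arms with the fewest expected pulls, and put $M=\frac43\mathbb EN_U$. Then $M\le\frac43pT\le\frac89T$, and Markov's inequality gives $\mathbb P(N_U\le M)\ge1/4\ge\delta^{2/3}$. By Lemma B.2(b),
$$Q_\delta\ge\Delta T/9\quad\text{whenever }0<\Delta\le1/2\text{ and }\Delta^2M\le\ell/64.\tag{14}$$
Take $\Delta=c\sqrt{\ell/(pT)}$. ∎

### B.3 Proof of Theorem 5.2

Together with Theorem 5.1, the following three bounds cover every case of (1).

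**Bound 1.** *For $A<2K/3$, we have $Q_\delta\gtrsim\min\{T,\frac\ell p\sqrt{T/L},\sqrt{T\ell K/G_+}\}$, where $1/0=\infty$.*

Use the construction leading to (14). If $G\le0$, compare $U$ with the $A$ least pulled suboptimal arms. If $G>0$, compare it with all suboptimal arms together with the $G$ least pulled optimal arms. Either way,
$$\mathbb EN_U\le2p\sqrt{LT}/\Delta+2TG_+/K.$$
Apply (14) with $\Delta=c\min\{1,\ell/(p\sqrt{LT}),\sqrt{\ell K/(TG_+)}\}$.

**Bound 2.** *For every $A$, we have $Q_\delta\gtrsim\min\{T,\sqrt{T\ell b/L}\}$.*

By Theorem 5.1, we may assume $b\ge C_*qL$ for a large constant $C_*$. Then $L\le K/C_*$. Also $\ell\ge b\ge8C_*e^{-\ell/2}$, so $\ell$ is large.

Put $j=\lceil b/50\rceil$ and $n=440L$. On an instance from Lemma B.3, let $S$ be a uniformly random set of $D'=\lceil D/2\rceil$ optimal arms, independent of the run. Note that $j\le D'$ and that exactly $A$ optimal arms lie outside $S$.

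*Case $j<n$.* Apply Lemma B.3 with $n$. With probability at least $1/2$, some set $H$ of exactly $n$ optimal arms has $N_H\ge T/2$. Condition on such a run. Put $i=\lceil j/2\rceil$, so that $qn\le i\le n/2$.

Draw $S$ sequentially, and consider $i$ disjoint batches of $\lfloor D'/i\rfloor\ge D/(4i)$ draws. Until $i$ elements of $H$ have been drawn, each draw hits $H$ with probability at least $n/(2K)$. Each batch thus contains a hit with conditional probability at least $qn/(16i)$. Therefore
$$\mathbb P(|S\cap H|\ge i)\ge(qn/(16i))^i.$$
Given this event, $N_{S\cap H}$ lies in $[0,N_H]$ and has mean at least $iN_H/n$. It exceeds $iN_H/(2n)$ with probability at least $i/(2n)$. Hence some fixed $S$ satisfies
$$\mathbb P\Big(N_S>\frac{iT}{4n}\Big)\ge\frac q{64}\Big(\frac{qn}{16i}\Big)^{i-1}.$$

Since $i/n\le\min\{1,\ell/L\}$, we have
$$(i-1)\log\frac{16i}{qn}\le\frac b{50}\log(32\xi)\le\frac\ell{10}.$$
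As $q\ge8e^{-\ell/2}$, the probability above is at least $e^{-0.6\ell}/8\ge\delta^{2/3}$. Apply Lemma B.2(a) with $M=iT/(4n)\ge\ell/4$.

*Case $j\ge n$.* Apply Lemma B.3 with $j$, which is allowed because $j^2\le D\ell\le T$. The set $S$ contains any given set of at most $j$ optimal arms with probability at least
$$\binom{D'}j\Big/\binom Kj\ge(q/(2e))^j.$$
Here $j\le b/25$ and $\ell\ge L$. Thus $\xi\ge1/(2q)$ and $j\log(2e/q)\le\ell/6$.

Let $U$ be the optimal arms outside $S$, and put $M=220LT/j\le T/2$. Some fixed $S$ has $\mathbb P(N_U\le M)\ge e^{-\ell/6}/2\ge\delta^{2/3}$. Apply Lemma B.2(b) with $\Delta=\min\{1/2,\sqrt{\ell/M}/8\}$.

**Bound 3.** *For $K/2<A<2K/3$, we have $Q_\delta\gtrsim\min\{T,\ell\sqrt{T/L},\sqrt{T\ell K\theta/L}\}$.*

Put $y=\min\{\theta,\ell/K,\sqrt{LT}/K\}$. It suffices to prove
$$Q_\delta\gtrsim\min\{T,\sqrt{T\ell Ky/L}\}.$$
Bound 2 covers $y\le C_*$, and Theorem 5.1 covers $Ky\le C_*L$. Assume that neither holds.

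Put $g=Ky/(640\sqrt{LT})$ and $n=\sqrt{LT}/g$. Let $\nu_B$ have mean $1/2-g$ on $B$ and $1/2$ elsewhere. If $|B|=D$, then $N_B\le2n$ with probability at least $1/2$. On that event, at least half of the arms in $B$ are *light*, meaning $N_a\le4n/D$. Hence the event
$$E_{B,a}=\{N_{B\setminus\{a\}}\le2n\text{ and }a\text{ is light}\}$$
has probability at least $1/4$ under $\nu_B$, on average over $B$ and $a\in B$.

Now make $a$ optimal. Squaring the inequality in Lemma B.1 gives
$$\mathbb P_{B\setminus\{a\}}(E_{B,a})\ge\mathbb P_B(E_{B,a})^2e^{-4g^2n/D}\ge\mathbb P_B(E_{B,a})^2e^{-y/2}.$$
By Jensen's inequality, the left side has average at least $\pi=e^{-y/2}/16$.

Consequently, some $B'$ of size $D-1$ has the following property under $\nu_{B'}$. With probability at least $\pi/2$, we have $N_{B'}\le2n$ and at least a fraction $\pi/2$ of the optimal arms are light. Since $\theta\ge y\ge C_*$, the number of light optimal arms is then at least $Ke^{-\theta/2}/64\ge2G$.

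Add $G+1$ of them to $B'$. This gives $A$ arms with at most $M=10n$ pulls, because $G+1\le2D$. By pigeonhole, some fixed set $U$ of $A$ arms satisfies
$$\mathbb P_{B'}(N_U\le M)\ge2^{-K}\pi/2\ge\delta^{2/3},$$
where we used $\ell\ge Ky$ and $y\ge C_*$.

Finally, $M=6400LT/(Ky)\le T/2$, $g\le1/2$ and $g^2M=Ky/64\le\ell/64$. Lemma B.2(b) therefore applies with $\Delta=\min\{1/2,\sqrt{\ell/M}/8\}\ge g$ and gives the claim. ∎

## C Auxiliary Lemmas

**Lemma C.1.** Let $W_s$ be the partial sums of independent centered $1$-sub-Gaussian variables.

(a) For $m\ge1$, put $\zeta=\max_{1\le s\le m}|W_s|/(ms)^{1/4}$. There is a universal $c_0\ge1$ with $\mathbb Ee^{\zeta^2/c_0}\le2$. For $n$ independent such variables, $\mathbb P(\sum_i\zeta_i^2>c_0(n+t))\le e^{-t}$.

(b) For $y,g>0$, we have $\mathbb P(\exists s:W_s>y+gs)\le e^{-2gy}$. The same holds for $-W_s$.

*Proof.* Apply the sub-Gaussian maximal inequality on each range $2^{-j-1}m<s\le2^{-j}m$. This gives
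$$\mathbb P(\zeta>t)\le2\sum_{j\ge0}\exp(-2^{(j-3)/2}t^2),$$
which implies the moment bound. Markov's inequality gives the bound on the sum. Part (b) is Ville's inequality for the supermartingale $e^{2gW_s-2g^2s}$. ∎

**Lemma C.2** (Hoeffding, 1963, Theorem 4). Let $X$ and $Y$ be sums of $n$ draws from the same finite population, without and with replacement respectively. Then $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every continuous convex $f$. In particular, Chernoff bounds for $Y$ also hold for $X$.
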